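# Hidden Markov Chains Driven by Fair Coins: The Limits of Discrimination and Inference

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study finite ergodic Markov chains whose states are labelled 0 or 1. An oracle returns the exact stationary probability of any string of labels, and an algorithm pays for the total length of its queries. Gillman gave a randomized polynomial-time test of whether the labels are fair coin flips, under three hypotheses: the stationary distribution is uniform, every transition probability is 0, 1/2 or 1, and the chain is unifilar. He asked whether either of the last two can be dropped. We answer both questions.

Unifilarity cannot be dropped. If it fails at just four of the $m$ states, the test costs $2^{\Omega(m)}$, even on a known expander. This is optimal up to the constant in the exponent. The cost is still $2^{m^{1-o(1)}}$ when the output is an unknown function of the last $\ell=\log m$ tosses of a fair coin. Such a function can lose a positive amount of entropy that is doubly exponentially small in $\ell$, and we determine the second exponent asymptotically.

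The hypothesis on the transition probabilities can be dropped. Finally, under all three hypotheses an equivalent chain can be inferred exactly in randomized polynomial time.

# Chapter 1. Introduction

## 1.1 Overview

Imagine a black box that tosses a fair coin, follows one of the two arrows leaving its current state, and prints the label of the state it reaches. Suppose two arrows also enter each state, so that no state and no transition is rare. An observer knows all the arrows but none of the labels. She may ask for the exact probability of any output string. How long must she work to learn whether the output is again a sequence of fair coin flips?

We use the terminology of Gillman's thesis [Gi]. A *hidden Markov chain* (hmc) is a stationary, irreducible, aperiodic finite Markov chain with a 0-1 labelling of its states. It is

- *balanced* if its stationary distribution is uniform;
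- a *1/2-machine* if all its transition probabilities are 0, 1/2 or 1;
- *unifilar* if no state has two successors with the same label.

We call an hmc *fair* if its labels are independent unbiased bits. In this paper *discrimination* means deciding whether an unknown hmc with at most $m$ states is fair. *Inference* means constructing a machine with the same output distribution.

Discrimination takes randomized polynomial time for an hmc with all three properties [Gi, Theorem 12]. Section 3.6 of the thesis asks whether this extends to balanced 1/2-machines or to balanced unifilar hmc's. It also asks for an interesting class on which inference is efficient. The table gives our answers.

| Class | Discrimination | Inference |
|---|---|---|
| balanced 1/2-machines | $2^{\Theta(m)}$ (Theorem 1) | $2^{\Omega(m)}$ (Theorem 1) |
| balanced unifilar hmc's | polynomial (Theorem 3) | open |
| balanced unifilar 1/2-machines | polynomial [Gi] | polynomial (Theorem 4) |

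## 1.2 The Lower Bounds

The machines of Theorem 1 are unifilar at all but four states. Thus four states separate a class that can be learned exactly in polynomial time from a class in which fairness cannot even be tested.

Theorem 2 concerns the *shift register*, whose state consists of the last $\ell$ coin tosses. This chain has $m=2^\ell$ states and forgets its starting point completely in $\ell$ steps. Nevertheless, discrimination on it costs
$$2^{\,2^{\ell-O(\sqrt{\ell\log\ell})}},$$
while exhaustive search costs $2^{O(2^\ell)}$.

The thesis proposes to discriminate by estimating entropy, and suggests that for random walks on undirected graphs the size and the expansion should control the entropy lost by an unfair machine. For directed graphs the loss can be far too small to be useful. Among unfair labellings of the shift register, the least loss is $2^{-2^{(1+o(1))\ell}}$ bits per step.

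Both constructions keep one bit hidden from the observer. From time to time the machine prints this bit and hides a new one, so its output stays fair. Along one long secret pattern, however, the hidden bit is carried forward by a second route. At the end of that pattern the machine prints something the observer could have predicted.

## 1.3 Previous Work

Hiding a string in a combination lock goes back to Moore [Mo], and Tzeng [Tz] used it for Markov chains. Gillman [Gi, Theorems 10 and 11] proved two exponential lower bounds for hmc's; see also Gillman and Sipser [GS]. The first uses states of exponentially small stationary probability. The second uses balanced, rapidly mixing chains, and hides the secret in small perturbations of the transition probabilities. Neither device is available in a balanced 1/2-machine. Gillman's leapfrogs are balanced 1/2-machines that look fair on short strings, but a random string of polynomial length exposes them. Our counting argument, Lemma 1, is the one used in the thesis.

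With equivalence queries added, exact inference takes polynomial time [BB\*]. Approximate inference in total variation over a finite horizon takes polynomial time with conditional queries [KKMZ, LM]. Neither result settles the exact questions studied here.

A labelling of the shift register is a one-dimensional cellular automaton, and it is fair exactly when the automaton is surjective [He]. Kari, Vanier and Zeume [KVZ] bound the lengths of the shortest witnesses to non-surjectivity by linear algebra. Theorem 2 gives binary automata whose witnesses are both long and hard to find. It uses Hedlund's idea of changing bits only next to markers, with the synchronizing codes of E. N. Gilbert [G60].

Our algorithms use the cover time bound of Aleliunas *et al.* [AK\*], as the thesis does. The inference algorithm refines a partition as in [Mo] and Angluin [An]. Its way of narrowing down the current state is related to the homing sequences of Rivest and Schapire [RS].

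## 1.4 Organization

Chapter 2 proves the lower bounds. Chapter 3 gives the two algorithms. Chapter 4 lists open questions.

# Chapter 2. Hardness of Discrimination

## 2.1 Preliminaries

Logarithms are in base 2, and bits are added modulo 2. We write $\mathrm P[u]$ for the stationary probability of the string $u$, and $\mathrm P_q[u]$ for the probability that the labels following state $q$ spell $u$. Thus $\mathrm P[u]=\sum_q\pi(q)\mathrm P_q[u]$, where $\pi$ is the stationary distribution. The entropy rate of the output is $H$.

The *cost* of an algorithm is the worst-case total length of its queries. Our lower bounds allow error probability 1/3 and unlimited computation. They apply to inference as well, since the fairness of an inferred machine can be checked without queries.

**Lemma 1.** *Let $\{M_\sigma\}$ be a finite family of unfair hmc's. Say that $u$ reveals $\sigma$ if $\mathrm P^{M_\sigma}[u]\ne2^{-|u|}$. Suppose each string $u$ reveals at most a fraction $\eta|u|$ of the indices. Then an algorithm that accepts some fair hmc and rejects every $M_\sigma$, each with probability at least 2/3, has cost at least $1/(3\eta)$.*

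**Proof.** Let the cost be $L$. Fix the coins of the algorithm and run it on the fair hmc. Its queries reveal at most a fraction $\eta L$ of the indices. For every other $\sigma$, the run on $M_\sigma$ is the same. Averaging over the coins and over $\sigma$ gives $1/3\ge2/3-\eta L$. ∎

The next lemma limits what any lower bound can achieve. Its first assertion is the standard dimension argument of [G59].

**Lemma 2.** *If an $m$-state hmc is unfair, then $\mathrm P[u]\ne2^{-|u|}$ for some $u$ with $|u|\le m$. If it is also a balanced 1/2-machine, then $1-H\ge4^{-m}/m^3$.*

**Proof.** We can write $\mathrm P[u]-2^{-|u|}=\xi A_{u_1}\cdots A_{u_n}\zeta$ with matrices of order $m+1$. The span of the row vectors $\xi A_{u_1}\cdots A_{u_n}$ with $n\le j$ grows strictly with $j$ until it stops growing for good. It has therefore stopped by $j=m$, which proves the first assertion.

In a balanced 1/2-machine, $\mathrm P[u]$ is an integer multiple of $2^{-|u|}/m$. The string just found therefore has an error of at least $2^{-m}/m$. By Pinsker's inequality, the entropy of $|u|$ consecutive labels is at most $|u|-4^{-m}/m^2$. Divide by $|u|$ and use subadditivity. ∎

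In particular, discrimination never costs more than $O(m2^m)$.

## 2.2 Tandems

Let $k\ge3$ be prime. We use the following fact [HLW]: the graph on $\mathbb Z_k$ with edges $\{i,i+1\}$ and $\{i,i^{-1}\}$, where $0^{-1}=0$, has edge expansion bounded below by a positive absolute constant. Define a bijection $\tau:\{1,\dots,k\}\to\{2,\dots,k+1\}$ by $\tau(i)\equiv i^{-1}\pmod k$.

**Definition 1 (Tandems).** Fix $w\in\{0,1\}^k$. For bits $t$ and $z$, the directed graph $G^0_w$ has vertices $(t,i,z)$ with $1\le i\le k+1$, and vertices $(t,i,*)$ with $1\le i\le k$. We call $t$ the *track* and $i$ the *level*. The edges carry letters, as follows.

1. For $i\le k$, the letter $w_i$ leads from $(t,i,z)$ to $(t,i+1,z)$. The other letter leads to $(t,i,*)$.
2. The letter $a$ leads from $(t,i,*)$ to $(t+a,\tau(i),a)$.
3. The letter $a$ leads from $(t,k+1,z)$ to $(t,1,t+a)$.

Put $q=(0,k+1,0)$ and $q'=(1,k+1,0)$. To obtain $G_w$, exchange the tails of the 1-edge leaving $q$ and the 0-edge leaving $q'$. Now two 0-edges leave $q$ and two 1-edges leave $q'$.

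The *tandem* $T_w$ has the edges of $G_w$ as its states, labelled by their letters. From an edge it moves, with probability 1/2 each, to the two edges that leave the head of that edge.

The graph $G_w$ has $N=6k+4$ vertices, each with in-degree and out-degree two. So $T_w$ has $12k+8$ states and a doubly stochastic matrix. Only its labels depend on $w$. It is unifilar except at the four edges that enter $q$ or $q'$.

**Lemma 3.** *The chain $T_w$ is irreducible and aperiodic. Its conductance is bounded below by a positive absolute constant.*

**Proof.** Ignore directions for the moment. For $2\le j\le k$ and $i=\tau^{-1}(j)$, the graph $G_w$ contains the path
$$(t,j,0),\ (t,j,*),\ (t,j,1),\ (t+1,i,*),\ (t+1,j,0).$$
So each such level has bounded diameter in $G_w$. Each vertex of level 1 is near level 2, each vertex of level $k+1$ is adjacent to level $k$, and levels 1 and $k+1$ are adjacent. Their union therefore has bounded diameter too.

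Group the states of $T_w$ into $k$ classes by the level of their tails modulo $k$. A class has at most 20 states. It has bounded diameter in the undirected transition graph, since two edges of $G_w$ that share a vertex are within distance two there. Class $i$ is adjacent to classes $i+1$ and $i^{-1}$.

Let $A$ contain at most half the states and have $\partial$ boundary transitions. Every class that $A$ splits is near such a transition, so $A$ splits $O(\partial)$ classes. Let $A'$ be the set of classes contained in $A$. Only $O(\partial)$ edges of the expander leave $A'$, and hence $\min(|A'|,k-|A'|)=O(\partial)$. Since $k-|A'|\ge|A|/20$ and $|A|\le20|A'|+O(\partial)$, we get $|A|=O(\partial)$. In a doubly stochastic chain the flow out of $A$ equals the flow into it. This proves the conductance bound, and with it irreducibility.

Finally, $\tau(k-1)=k-1$ gives a cycle of length two through $(0,k-1,0)$ and $(0,k-1,*)$. Also $\tau(1)=k+1$ gives a cycle of length three through $(0,1,0)$, $(0,1,*)$ and $q$. ∎

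**Lemma 4.** *If $w$ is not a substring of $u$, then $\mathrm P^{T_w}[u]=2^{-|u|}$. However, $T_w$ is unfair.*

**Proof.** The probability of $u$ is $2^{-|u|}/N$ times the number of paths in $G_w$ that spell $u$.

We first count in $G^0_w$. Let $v_u(x)$ be the number of paths that spell $u$ and end at $x$. For the empty string every count is 1. Each vertex has one outgoing edge of each letter, so $\sum_xv_u(x)=N$ for all $u$. Put $s_u(t,i)=v_u(t,i,0)+v_u(t,i,1)$. With brackets denoting indicators, for $1\le i\le k$,
$$
\begin{aligned}
v_{ua}(t,i,*)&=[a\ne w_i]\,s_u(t,i),\\
v_{ua}(t,i+1,z)&=[a=w_i]\,v_u(t,i,z)+[a=z]\,v_u(t+a,\tau^{-1}(i+1),*),\\
v_{ua}(t,1,z)&=[z=t+a]\,s_u(t,k+1).
\end{aligned}
$$
By induction, neither $v_u(t,i,*)$ nor $s_u(t,i)$ depends on $t$. The differences $d_u(i)=v_u(0,i,0)-v_u(1,i,0)$ therefore satisfy
$$d_{ua}(i+1)=[a=w_i]\,d_u(i). \tag{2.1}$$
All differences start at zero. So $d_u(k+1)=0$ unless $|u|>k$ and $u$ ends with $w$.

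Now $d_u(k+1)=v_u(q)-v_u(q')$. When this is zero, exchanging the two tails does not affect the next vector of counts. If $u$ avoids $w$, the counts in $G_w$ and $G^0_w$ thus agree at every step. This proves the first assertion.

After the single letter 0 we have $d_0(1)=2$. By (2.1), $d_{0w}(k+1)=2$, and the counts in the two graphs agree up to this point. One more 0 brings the total in $G_w$ to $N+2$. Hence $\mathrm P^{T_w}[0w0]\ne2^{-k-2}$. ∎

**Theorem 1.** *Let $k\ge3$ be prime and let $m=12k+8$. There is an ergodic, doubly stochastic $m\times m$ matrix, with entries 0 and 1/2 and with conductance bounded below by a positive absolute constant, on which discrimination costs at least $2^k/3$. This holds even if the algorithm knows the matrix and is promised that the labelling is unifilar at all but at most four states.*

**Proof.** Take the common matrix of the tandems. It has a fair unifilar labelling: give different letters to the two edges leaving each vertex. A string $u$ has at most $|u|$ substrings of length $k$. By Lemma 4, Lemma 1 applies with $\eta=2^{-k}$. ∎

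## 2.3 Shift Registers

Let $(x_t)_{t\in\mathbb Z}$ be independent fair bits. The state of the *shift register* at time $t$ is $(x_{t-\ell+1},\dots,x_t)$. Every labelling $f:\{0,1\}^\ell\to\{0,1\}$ makes it a balanced 1/2-machine with $m=2^\ell$ states.

**Theorem 2.** *There is a constant $C$ such that the following hold for all sufficiently large $\ell$, with $k=2^{\ell-C\sqrt{\ell\log\ell}}$.*

*(a) Discrimination on the shift register costs at least $2^k$.*

*(b) For some labelling, every string $u$ with $|u|\le k$ has probability exactly $2^{-|u|}$, and yet $0<1-H\le2^{-k}$.*

A tandem keeps its place in the secret by means of its level. A shift register can be steered to any state in $\ell$ steps, so it has no such counter. We will instead check the secret through overlapping windows, and pass the hidden bit along in positions that these checks never read.

### Blocks

Let $\beta=\lceil\sqrt{\ell\log\ell}\,\rceil$ and $r=\lceil\log\beta\rceil+1$. We may assume $r\ge3$. An *address* is a string of length $\beta$ without $r$ consecutive zeros. By a union bound, the number $\alpha$ of addresses is at least $2^{\beta-1}$.

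A *block* is a string
$$0^r\,1\,a\,1\,s\,s'\,1$$
of length $b=\beta+r+5$, where $a$ is an address and $s,s'$ are arbitrary bits. The positions of $s$ and $s'$ are its *slots*.

**Claim 1.** *Distinct occurrences of blocks in a finite or infinite sequence are disjoint. Overwriting their slots neither creates nor destroys an occurrence.*

**Proof.** A block ends with 1 and contains $0^r$ only as its prefix. So no occurrence can begin strictly inside another. After the slots are overwritten, all the old occurrences remain. Any other occurrence is disjoint from them. It is therefore unchanged, and was present before. ∎

Put $n=\lfloor(\ell-2)/b\rfloor-1$. Then
$$\log\alpha^n\ge nb-n(r+6)\ge\ell-O(\sqrt{\ell\log\ell}). \tag{2.2}$$

A *secret* is a sequence $\sigma=\sigma_1\cdots\sigma_K$ of $K=\alpha^n+n-1$ addresses in which every sequence of $n$ addresses occurs exactly once as a substring. By the count of de Bruijn sequences [AB], there are $(\alpha!)^{\alpha^{n-1}}\ge2^{\alpha^n}$ secrets.

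The *core* of $\sigma$ is $\sigma_{n+2}\cdots\sigma_{K-1}$. A binary string *contains the core* if it contains a run of abutting blocks with these addresses.

### The Labelling

**Definition 2 (Relays).** Fix a secret $\sigma$. Let $c_t=x_t+x_{t-1}$; these are again independent fair bits. A block of $c$ has *rank* $i$, where $n+1\le i\le K$, if it is the last of $n+1$ abutting blocks with addresses $\sigma_{i-n},\dots,\sigma_i$. A block has at most one rank, and it may have none.

For a block with slots $p$ and $p+1$, put
$$h=x_{p-1},\qquad z=c_p,\qquad e=c_p+c_{p+1}.$$
If the block has a rank, let $z^-$ be the value of $z$ in the preceding block. Define
$$
A=\begin{cases}z+h&\text{at rank }n+1,\\ z+z^-&\text{at ranks }n+2,\dots,K-1,\\ z&\text{otherwise,}\end{cases}
\qquad
B=\begin{cases}h+z^-&\text{at rank }K,\\ e&\text{otherwise.}\end{cases}
$$
Set $y_p=A$ and $y_{p+1}=A+B$. Outside the slots set $y_t=c_t$.

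Since $\ell\ge(n+1)b+2$, the bit $y_{t-2}$ is a fixed function of $x_{t-\ell+1},\dots,x_t$. The *relay* $R_\sigma$ is the shift register labelled by this function.

**Lemma 5.** *If $u$ does not contain the core of $\sigma$, then $\mathrm P^{R_\sigma}[u]=2^{-|u|}$. Moreover $1-H\le2^{-(\alpha^n-3)}$.*

**Proof.** Let $I$ be an interval of length $|u|$. Extend it by $\ell+b$ positions on each side to obtain $J$. Let $\omega$ record the locations of the blocks of $c$ that lie inside $J$, together with the bits of $c_J$ outside their slots. We will compare $y_I$ with $c_I$ conditionally on $\omega$.

Given $\omega$, Claim 1 shows that the slot bits of these blocks are independent and fair. So is the bit of $x$ just before $J$. Number the blocks $1,\dots,N$ from left to right. Call a block *active* if it has a slot in $I$. The ranks of the active blocks are determined by $\omega$. If no block is active, then $y_I=c_I$, so assume that one is.

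For $j<N$,
$$h_{j+1}=h_j+e_j+\kappa_j, \tag{2.3}$$
where $\kappa_j$ is the sum of the bits of $c$ between the slots of block $j$ and those of block $j+1$. This sum is determined by $\omega$. Put $h_{N+1}=h_N+e_N$. Then $h_1,\dots,h_{N+1},z_1,\dots,z_N$ are independent fair bits given $\omega$.

Draw arrows among these variables. For each active block $j$:

- draw $z_j\to h_j$ if its rank is $n+1$;
- draw $z_j\to z_{j-1}$ if its rank is between $n+2$ and $K-1$;
- draw $h_j\to z_{j-1}$ if its rank is $K$, and $h_j\to h_{j+1}$ otherwise.

At most one arrow leaves each variable. The bit $A_j$ is $z_j$ plus the variable to which $z_j$ points, if there is one. Up to a constant, $B_j$ is $h_j$ plus the variable to which $h_j$ points.

Suppose the arrows form no directed cycle. Then adding to each variable the one to which it points is an invertible triangular map. The bits $A_j,B_j$ of the active blocks are therefore independent and fair. It follows that $y_I$ and $c_I$ have the same conditional distribution.

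Suppose instead that there is a cycle. Arrows between $z$'s lower the index and arrows between $h$'s raise it. The cycle must therefore contain a path
$$h_j\to z_{j-1}\to\cdots\to z_i\to h_i.$$
The blocks $i,\dots,j$ are active and ranked. Block $i$ has rank $n+1$, and block $j$ has rank $K$.

If two consecutive blocks have ranks $\rho'$ and $\rho$, their windows share $n$ addresses. These occur only once in $\sigma$, so $\rho=\rho'+1$. Hence blocks $i,\dots,j$ have ranks exactly $n+1,\dots,K$. The blocks strictly between $i$ and $j$ lie inside $I$ and spell the core. For such an $\omega$, both $c_I$ and $y_I$ contain the core, so neither equals $u$.

Averaging over $\omega$ gives $\Pr[y_I=u]=\Pr[c_I=u]=2^{-|u|}$.

For the entropy, let $I$ be any interval, and suppose $\omega$ produces $g$ cycles. The cycles are disjoint, and each gives its own occurrence of the core in $c_I$. Discarding one of the bits $A_j,B_j$ for each cycle leaves independent fair bits. Given $\omega$, then, $y_I$ is uniform on an affine subspace of codimension at most $g$ in the cube on which $c_I$ is uniform. By convexity of relative entropy,
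$$|I|-H(y_I)=D(y_I\,\|\,c_I)\le\mathrm E\,g\le|I|\,2^{-(b-2)(K-n-2)}.$$
Since $K-n-2=\alpha^n-3$, the lemma follows. ∎

**Lemma 6.** *The relay $R_\sigma$ gives some string probability zero.*

**Proof.** Suppose $y$ contains $K$ abutting blocks with addresses $\sigma_1,\dots,\sigma_K$. By Claim 1, $c$ contains blocks with the same addresses in the same places. Number them from 1 to $K$. For $j>n$, block $j$ has rank $j$. Using (2.3),
$$
\sum_{j=n+1}^{K-1}A_j=h_{n+1}+z_{K-1},\qquad
\sum_{j=n+1}^{K-1}B_j=h_{n+1}+h_K+\kappa,\qquad
B_K=h_K+z_{K-1},
$$
where $\kappa$ depends only on $\sigma$. Adding the three equations gives
$$B_K+\sum_{j=n+1}^{K-1}(A_j+B_j)=\kappa.$$
This is a nontrivial parity condition on the slots of $y$. A string of blocks with these addresses that violates it never occurs. ∎

**Proof of Theorem 2.** The labelling by $x_t$ is fair, and every relay is unfair by Lemma 6. At most one core begins at a given position of a query. A core belongs to at most $\alpha^{n+2}$ secrets. By Lemma 5, Lemma 1 applies with $\eta=\alpha^{n+2}2^{-\alpha^n}$. Since $\alpha^{n+2}\le2^{2\ell}$, part (a) follows from (2.2).

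A string containing the core has length at least $\alpha^n-3$. A forbidden string forces $H<1$. So part (b) follows from Lemmas 5 and 6 and (2.2). ∎

**Remarks.** (i) Lemma 2 and Theorem 2 determine three worst-case quantities over labellings of the shift register. They are the logarithm of the cost of discrimination, the length of the shortest string with the wrong probability, and $\log\frac1{1-H}$, the last two taken over unfair labellings. Each is $2^{(1+o(1))\ell}$.

(ii) A conditional probability is a ratio of two probabilities. The lower bounds therefore also hold, up to a constant factor, for an oracle that gives the probability of a continuation of a specified prefix.

# Chapter 3. Randomized Algorithms

## 3.1 Covering the Transitions

Throughout this chapter $M$ is a balanced unifilar hmc with at most $m$ states. Write $q\cdot a$ for the successor of $q$ labelled $a$, when it exists, and extend the notation to strings.

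The *completed walk* reads independent fair letters. On the letter $a$ it moves from $q$ to $q\cdot a$ if that state exists, and to the only successor of $q$ if it does not. For a 1/2-machine this walk is the chain $M$ itself.

**Lemma 7.** *Fix a starting state, a state $q$ and a letter $a$. The probability that the completed walk fails to read $a$ at $q$ within $4m^2j$ steps is at most $2^{-j}$.*

**Proof.** We first show that the completed walk is doubly stochastic. Form the bipartite graph that joins a row of $M$ to a column whenever their entry is positive. Each component has as many rows as columns, because $M$ is doubly stochastic. A vertex of degree one carries the entry 1, so its edge is a whole component. In any other component all degrees are at least two, and the rows have degree exactly two. The columns must then have degree two as well. Replacing the entries of these components by 1/2 preserves all row and column sums, and gives the matrix of the completed walk.

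The rest follows [AK\*] and [Gi, Lemma 8]. The mean return time to any state is at most $m$. By Wald's identity, the expected time to read a given letter at a state, starting from that state, is at most $2m$. A shortest route to $q$, followed by the letter $a$, has at most $m$ steps. So the expected total time is at most $2m^2$. Apply Markov's inequality to $j$ successive periods of length $4m^2$. ∎

## 3.2 Discrimination by Repetition

The transition probabilities of $M$ may be arbitrarily close to 1/2, and the errors of different starting states may cancel in $\mathrm P[u]$. We prevent cancellation by repeating strings.

DISCRIMINATION ALGORITHM.

*Input:* $m$ and an oracle for a balanced unifilar hmc $M$.

*Output:* YES if $M$ is fair. Otherwise NO, with probability at least 1/2.

1. Choose a uniformly random string $w$ of length $n=4m^2\lceil\log(4m^2)\rceil$.
2. For each nonempty substring $u$ of $w$ and each $j=1,\dots,m$, query $\mathrm P[u^j]$.
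3. Output YES if every answer equals $2^{-j|u|}$, and NO otherwise.

**Lemma 8.** *Suppose every state has two successors, and $\mathrm P[u^j]=2^{-j|u|}$ for $1\le j\le m$. Then $\mathrm P_q[u]=2^{-|u|}$ for every $q$ with $q\cdot u=q$.*

**Proof.** Let $W$ be the matrix whose only nonzero entry in row $q$ is $2^{|u|}\mathrm P_q[u]$, in column $q\cdot u$. Put $a_j=\pi W^j\mathbf 1$. By hypothesis $a_0=\cdots=a_m=1$. The differences $a_{j+1}-a_j=\pi W^j(W-I)\mathbf 1$ vanish for $j<m$, so by the Cayley–Hamilton theorem they vanish for all $j$.

Let $v=u^{m!}$. The map $q\mapsto q\cdot v$ is idempotent. Put $\gamma_q=2^{|v|}\mathrm P_q[v]>0$ and $\lambda_q=\gamma_{q\cdot v}$. For $j\ge1$,
$$1=a_{j\,m!}=\sum_q\pi(q)\,\gamma_q\,\lambda_q^{\,j-1}.$$
The second difference at $j=1,2,3$ gives $\sum_q\pi(q)\gamma_q(1-\lambda_q)^2=0$. So every $\lambda_q$ equals 1. If $q\cdot u=q$, then $\lambda_q=(2^{|u|}\mathrm P_q[u])^{m!}$, and the lemma follows. ∎

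**Theorem 3.** *The Discrimination Algorithm meets its specification on all balanced unifilar hmc's with at most $m$ states. It runs in time polynomial in $m$, counting a comparison with an oracle answer as one step.*

**Proof.** The running time and the fair case are clear. By Lemma 7 and a union bound, with probability at least 1/2 the completed walk on $w$ reads every letter at every state, whatever its starting state. Assume this event, and suppose the algorithm answers YES. We show that $M$ is fair.

If some successor $q\cdot a$ were missing, every starting state would meet a missing transition while reading $w$. Then $\mathrm P[w]=0$, and the answer would be NO. So every state has two successors.

Fix a state $q_0$, and let $q_t=q_0\cdot w_1\cdots w_t$. Put $\phi_t=2^t\,\mathrm P_{q_0}[w_1\cdots w_t]$. Whenever $q_s=q_t$ with $s<t$, Lemma 8 applied to $w_{s+1}\cdots w_t$ gives $\phi_s=\phi_t$. Thus $\phi_t=\phi(q_t)$ for a positive function $\phi$ on the states. Since every letter is read at every state,
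$$\phi(q\cdot a)=2\,\mathrm P_q[a]\,\phi(q)\qquad\text{for all }q\text{ and }a.$$
Summing over $a$ shows that $\phi(q)$ is the average of $\phi$ over the two successors of $q$. By irreducibility and the maximum principle, $\phi$ is constant. Therefore $\mathrm P_q[a]=1/2$ for all $q$ and $a$. ∎

## 3.3 Inference

Now let $M$ be a balanced unifilar 1/2-machine. Let $L(q)$ be the set of strings $s$ for which $q\cdot s$ exists. For a finite set $T$ of strings, the *$T$-profile* of $q$ is $L(q)\cap T$. Let $I(u)$ be the set of states of the form $q\cdot u$. Then $\mathrm P[us]>0$ if and only if $s\in L(q)$ for some $q\in I(u)$.

The oracle does not let us start in a single state. The following subroutine nevertheless lists the profiles of the individual states.

A *random continuation* $u_0,\dots,u_n$ of a string $u=u_0$ appends $n$ letters one at a time. Each letter is chosen uniformly among those that keep the probability positive.

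PROFILES SUBROUTINE.

*Input:* a set $T$ containing the strings 0 and 1, and $0<\delta<1$.

*Output:* with probability at least $1-\delta$, the set of all $T$-profiles.

1. Put $n=4m^2\lceil\log(2m/\delta)\rceil$ and $R=\lceil2m(n+1)|T|/\delta\rceil$. Let $u$ be empty. Choose $J$ uniformly from $\{0,\dots,R-1\}$.
2. Repeat the following round $J$ times. Form a random continuation of $u$, and choose $t\in\{0,\dots,n\}$ and $s\in T$ uniformly. Replace $u$ by $u_ts$ if $\mathrm P[u_ts]>0$, and by $u_t$ otherwise.
3. Form one more random continuation. Return the sets $\{s\in T:\mathrm P[u_ts]>0\}$ for $0\le t\le n$.

**Lemma 9.** *The Profiles Subroutine meets its specification.*

**Proof.** Call a string $v$ of positive probability *pure* if all the states in $I(v)$ have the same $T$-profile. That profile is then $\{s\in T:\mathrm P[vs]>0\}$.

Appending letters never increases $|I(v)|$. If $v$ is impure, some $s\in T$ belongs to $L(q)$ for some but not all $q\in I(v)$. For this $s$ we have $\mathrm P[vs]>0$ and $|I(vs)|<|I(v)|$.

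Imagine running all $R$ rounds. Let $b_j$ be the probability that the continuation in round $j$ includes an impure string. That round decreases $|I(u)|$ with probability at least $b_j/((n+1)|T|)$. There are fewer than $m$ decreases in all, so $\sum_jb_j\le m(n+1)|T|$. The continuation in step 3 is distributed as that of a uniformly chosen round. It therefore includes an impure string with probability at most $\delta/2$.

In step 3, fix $q\in I(u)$ and follow it as the letters are appended. While the strings are pure, all states in $I(u_t)$ allow the same next letters, because $0,1\in T$. Until the first impure string, then, our state moves with exactly the transition probabilities of $M$. By Lemma 7, the probability that all the strings are pure but our state misses some state of $M$ is at most $\delta/2$.

If neither failure occurs, every returned set is a profile and every profile is returned. ∎

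INFERENCE ALGORITHM.

*Input:* $m$ and an oracle for a balanced unifilar 1/2-machine $M$.

*Output:* with probability at least 2/3, an hmc equivalent to $M$.

1. Let $S$ consist of the empty string.
2. Call the Profiles Subroutine with $T=S\cup0S\cup1S$ and $\delta=1/(3m)$.
3. If two returned profiles agree on $S$ but differ on some $s\in T$, add $s$ to $S$ and go to step 2. Give up rather than make more than $m$ calls.
4. For each returned profile $F$ and each letter $a\in F$, put $C=F\cap S$ and $C\cdot a=\{s\in S:as\in F\}$. Output the hmc whose states are the pairs $(a,C\cdot a)$, labelled by their first coordinates. From $(a,D)$ it moves uniformly to the pairs $(a',D\cdot a')$ that are defined.

**Theorem 4.** *Given a balanced unifilar 1/2-machine with at most $m$ states, the Inference Algorithm finds an equivalent unifilar hmc with at most $m$ states, with probability at least 2/3. It runs in time polynomial in $m$, and it uses the oracle only to test whether probabilities are zero.*

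**Proof.** All calls succeed with probability at least 2/3; assume that they do. Each return to step 2 increases the number of distinct $S$-profiles. So step 4 is reached within $m$ calls. Throughout, $S$ has at most $m$ strings, each of length at most $m$. This gives the time bound.

At step 4 the $S$-profile of a state determines its $T$-profile. It therefore determines which letters can follow, and the $S$-profiles of the successors. Map each state of $M$ to the pair consisting of its label and its $S$-profile. Every state has a predecessor, so the image of this map is exactly the state set of the output. The map preserves labels. It also preserves transition probabilities, since a unifilar 1/2-machine chooses uniformly among the available letters. The output is thus an ergodic quotient of $M$ with the same distribution of labels. ∎

**Remark.** Balance entered this chapter only through Lemma 7. Both algorithms work for other unifilar hmc's (1/2-machines, in the case of inference) if a polynomial bound on the hitting times of the completed walk is known.

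# Chapter 4. Further Work

1. Does discrimination on the shift register cost $2^{\Theta(m)}$? Our exponent falls short of $m$ by a factor $2^{O(\sqrt{\log m\log\log m})}$.
2. Can balanced unifilar hmc's with arbitrary transition probabilities be inferred exactly in polynomial time? The Profiles Subroutine relies on eliminating states from $I(u)$ outright, which unequal positive probabilities do not allow.
3. Find the best constant in the exponent for balanced 1/2-machines. By Theorem 1 and Lemma 2 it lies between 1/12 and 1.
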